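# Playing Minimax Coarsening Strategies from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite coarse data problem, the worst-case optimal way to coarsen an outcome depends on the distribution of that outcome. We ask when it can be carried out by someone who does not know this distribution but can draw samples from it. We consider logarithmic loss, positive distributions, and messages of which none contains another. Exact play from samples is possible if and only if the convex hull of the messages is an affine section of the nonnegative orthant. With $m$ draws, the shortfall in loss can then be made exponentially small on any compact set of such distributions; for every other message structure, its worst case is of order $1/m$. For matroids of rank $k$, however many outcomes there are, $m$ draws come within $\log(1+(k-1)/m)$ of the optimum. As a bound in $k$ and $m$, this is tight up to a constant factor. On every matroid, collecting a basis greedily from the draws comes within Euler's constant of the optimum.

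**Keywords:** coarse data; minimax decision making; Bernoulli factories; 2-level polytopes; matroids.

## 1. Introduction

An outcome $x$ is drawn from a distribution $p$, and a decision maker is told only a set $y\ni x$, called a *message*. If nothing is known about how the message was chosen, it is prudent to attribute it to an adversary, the *quizmaster*. Van Ommen et al. (2016) showed that under logarithmic loss, his best strategies are those satisfying the *RCAR condition*. These strategies depend on $p$. Does he need to know $p$ in order to play them?

**Example 1** *A car is placed behind one of three doors, according to a distribution that the quizmaster does not know. The contestant picks the middle door, and the quizmaster must open another door that hides a goat. He has a choice only when the car is in the middle. In that case he watches recordings of earlier episodes until he finds one in which the car was on the left or on the right, and he leaves that door closed. This is worst-case optimal whatever the distribution is.*

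The example is an instance of a strategy found by Van Ommen (2017). When the messages form a partition matroid, it is optimal to add to the true outcome one random outcome from each other class of the partition. This requires only draws from $p$. But we will see that if the quizmaster may also open the middle door, no way of consulting earlier episodes is optimal for all $p$.

We determine for which families of messages draws can replace knowledge of $p$, and how much is lost when they cannot. This tells us when the worst case can arise from a mechanism that was not tuned to $p$. It also concerns anyone who must release truthful but uninformative reports with only past records to go on. Gill and Grünwald (2008) studied in a similar spirit which procedures generate coarsening at random.

The answer is tied to a second question: when can every message be used, whatever $p$ is? Van Ommen (2017, Section 5) settled this for message structures with a homogeneous induced colouring, where only the partition matroids qualify. We remove the colouring hypothesis. The resulting class contains a representative of every 2-level polytope, and it is exactly the class where draws suffice.

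Exact simulation from an unknown distribution is the subject of *Bernoulli factories* (Keane and O'Brien, 1994). The closest result there is due to Niazadeh et al. (2021): given coins whose biases are the coordinates of a point in a polytope, one can always sample a vertex with that mean if and only if the polytope is an affine section of the unit cube. Our quizmaster has no such coins, as the mean he needs is the solution of an optimization problem in $p$. The answer also differs: the 2-subsets of a 3-set meet their condition but not ours.

Section 2 sets up the game. Section 3 characterizes exact play, and Section 4 treats a fixed number of draws. Section 5 gives bounds for matroids that do not depend on the number of outcomes, and Section 6 concludes. The proofs are in Appendix A.

## 2. RCAR Strategies and Samplers

Let $\mathcal X$ be a set of $n$ outcomes, covered by a *message structure* $\mathcal Y\subseteq2^{\mathcal X}$. We assume throughout that no message contains another, since the smaller one would never be needed (Van Ommen et al., 2016, Lemma 2). A *marginal* is a strictly positive distribution on $\mathcal X$, and $\mathcal M$ is the set of marginals. We write $v(S)=\sum_{x\in S}v_x$, use $\circ$ for the coordinatewise product, and take logarithms to base $e$.

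A *strategy* for a distribution $p$ is a joint law $P$ of $(X,Y)$ with $X\sim p$ and $X\in Y\in\mathcal Y$. Its *inclusion vector* $\alpha$, given by $\alpha_x=P(x\in Y)$, lies in the *message polytope*
$$A=\operatorname{conv}\{\mathbf 1_y : y\in\mathcal Y\}.$$
Under logarithmic loss, a contestant who knows $P$ has expected loss $H(X\mid Y)$. Let $V(p)$ be the maximum of this over all strategies. The *deficit* of a strategy is $D=V(p)-H(X\mid Y)$.

Call $(q,a)$ an *RCAR pair* for $p$ if
$$q\ge0,\qquad q(y)\le1\ \text{ for all }y\in\mathcal Y,\qquad a\in A,\qquad p=q\circ a.$$
Write $a=\sum_y r_y\mathbf 1_y$ with $r$ a distribution. Then $\sum_y r_yq(y)=1$, so $q(y)=1$ whenever $r_y>0$. Hence $P(x,y)=q_xr_y$ for $x\in y$ defines a strategy with $P(x\mid y)=q_x$. The strategies of this form are the *RCAR strategies*. For $p\in\mathcal M$ they are exactly the strategies with zero deficit (Van Ommen et al., 2016, Theorem 10).

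An RCAR pair exists even if $p$ has zeros. Let $a$ maximize $\sum_xp_x\log a_x$ over $A$, and put $q_x=p_x/a_x$, or $q_x=0$ if $p_x=0$. The derivative in the direction $\mathbf 1_y-a$ is $q(y)-1$, which is therefore nonpositive. This factorization of $p$ goes back to Csiszár et al. (1990). We need a quantitative version of it. Terms with $p_x=0$ are omitted from the sums.

**Lemma 1 (Deficit)** *Let $(q,a)$ be an RCAR pair for a distribution $p$. Then $V(p)=-\sum_xp_x\log q_x$, and every strategy for $p$ with inclusion vector $\alpha$ satisfies*
$$D\ \ge\ \sum_xp_x\log\frac{a_x}{\alpha_x}\ \ge\ (1-q\cdot\alpha)+\frac14\sum_xp_x(a_x-\alpha_x)^2.\tag{1}$$
*The second inequality holds for all $\alpha\in A$. On $\mathcal M$, the pair $(q(p),a(p))$ is unique and locally Lipschitz in $p$.*

Now let $X_1,X_2,\dots$ be independent draws from an unknown marginal $p$, where $X=X_1$ is the true outcome. A *sampler* is a randomized procedure that knows $\mathcal Y$, reads the draws in order, and announces a message $Y\ni X_1$. It must halt with probability one for every marginal. An *$m$-draw sampler* reads only $X_1,\dots,X_m$. For each $p$, a sampler induces a strategy and so has a deficit. This measures its performance against a contestant who knows both $p$ and the sampler, but does not see the draws.

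## 3. Slack Structures

We call $\mathcal Y$ a *slack structure* if every nonnegative point of the affine hull of $A$ belongs to $A$. Equivalently, $A$ is the set of nonnegative solutions of some system of linear equations. Examples are:

- partition matroids, whose messages are all sets that take one outcome from each class of a partition;
- the perfect matchings of a bipartite graph, and the source–sink paths of an acyclic digraph, with the edges they use as outcomes;
- structures in which each message has an outcome of its own, because those coordinates are the coefficients of any affine combination of the messages.

The name comes from the slack matrices of polytopes (Gouveia et al., 2013). In a slack structure, each facet of $A$ is cut out by a coordinate, which takes only two values on the vertices. Thus $A$ is a *2-level polytope*. Conversely, every 2-level polytope of positive dimension yields a slack structure: take the facets as outcomes, and for each vertex, take the set of facets that miss it as a message.

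**Theorem 2** *The following statements are equivalent:*

1. *$\mathcal Y$ is a slack structure;*
2. *For every marginal, some RCAR strategy gives positive probability to all messages;*
3. *For every marginal $p$, the vector $q=q(p)$ satisfies $q(y)=1$ for all $y\in\mathcal Y$;*
4. *There is a sampler that induces an RCAR strategy for every marginal.*

Suppose $\mathcal Y$ has a homogeneous induced colouring in the sense of Van Ommen (2017), with $k_i$ outcomes of colour $S_i$ in each message. Then the affine hull of $A$ is $\{a : a(S_i)=k_i\text{ for all }i\}$. The vertices of its nonnegative part are the vectors $\sum_ik_i\mathbf 1_{\{x_i\}}$ with $x_i\in S_i$, and these are all messages only for a partition matroid. So Theorem 2 of that paper is a special case of the implication $3\Rightarrow1$.

On the other hand, Example 2 of that paper has an irrational RCAR strategy for a rational marginal, yet each of its messages has an outcome of its own. That strategy can therefore be played exactly without knowing the marginal.

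**Example 1 (continued)** *If the quizmaster may open any door that hides a goat, the messages are the three pairs of doors. The vector $(1,1,0)+(1,0,1)-(0,1,1)=(2,0,0)$ is nonnegative and lies in the affine hull of $A$, but not in $A$. So no sampler is RCAR for all marginals.*

The sampler in Theorem 2 comes from the next lemma. Its first part is a vector form of a theorem of Morina (2021), and our proof uses the subtraction scheme of Keane and O'Brien (1994); see also Paes Leme and Schneider (2022). The link between analyticity and exponential rates is due to Nacu and Peres (2005) in the case of one coin. Write $p_{\min}=\min_xp_x$.

**Lemma 3 (Simulation)** *Let $f$ be a real-analytic map from $\mathcal M$ to the distributions on a finite set. Suppose all entries of $f(p)$ are at least $c_0p_{\min}$, for a constant $c_0>0$.*

1. *There is a procedure that, given draws from any $p\in\mathcal M$, halts almost surely with output law $f(p)$.*
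2. *For compact $K\subset\mathcal M$ there are $C,c>0$ such that for every $N$, some procedure using $2N$ draws has output law within $Ce^{-cN}$ of $f(p)$ for all $p\in K$.*

## 4. A Fixed Number of Draws

Let $\hat p$ be the empirical distribution of $X_1,\dots,X_m$, the true outcome included. The *plug-in sampler* fixes an RCAR strategy $\hat P$ for each possible $\hat p$, and draws $Y$ from $\hat P(\cdot\mid X_1)$. Outside the slack structures, its rate in $m$ cannot be improved.

**Theorem 4**

1. *For every message structure and marginal, the plug-in sampler has deficit at most $\log(1+(n-1)/m)$.*
2. *If $\mathcal Y$ is a slack structure and $K\subset\mathcal M$ is compact, there are $C,c>0$ such that for every $m$, some $m$-draw sampler has deficit at most $Ce^{-cm}$ throughout $K$.*
3. *If $\mathcal Y$ is not a slack structure, there are $p^*\in\mathcal M$ and $c>0$ with the following property. For each neighbourhood $U$ of $p^*$ and all sufficiently large $m$, every $m$-draw sampler has deficit at least $c/m$ somewhere in $U$.*

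The marginal $p^*$ is one where a message comes into use. The optimal inclusion vector has a corner there, which a sampler can follow only to a resolution of order $m^{-1/2}$.

## 5. Matroids

The general bound of Theorem 4 asks for more draws than there are outcomes. We now let $\mathcal Y$ be the set of bases of a matroid of rank $k$, with rank function $\operatorname{rk}$ (see Oxley, 2011), and show that the size of a message then takes the place of $n$. For a distribution $w$ and $t\ge0$, define
$$F_t(w)=\min_{S\subseteq\mathcal X}\bigl\{t\operatorname{rk}(S)+w(\mathcal X\setminus S)\bigr\}.$$

**Lemma 5 (Comparison)** *Let $\mathcal Y$ be a matroid and $(q,a)$ an RCAR pair for a distribution $p$. Let $N_x$ be binomial with parameters $m$ and $q_x$. For all $t\ge0$,*
$$F_t(p)=\sum_xa_x\min(q_x,t)\qquad\text{and}\qquad \mathbf E\,F_t(\hat p)\ge\sum_xa_x\,\mathbf E\min(N_x/m,\,t).$$

In words, sampling from $p$ is at least as favourable as sampling from $q$ inside a single message. The identity belongs to the theory of principal partitions (Fujishige, 1980). The inequality adapts the argument by which Dughmi et al. (2011) proved that the expected rank of a Poisson sample is concave in its rates.

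**Theorem 6**

1. *On every matroid of rank $k$ and for every marginal, the plug-in sampler has deficit at most $\log(1+(k-1)/m)$.*
2. *For all $k\ge2$ and $m\ge1$, there is a partition matroid of rank $k$ on which every $m$-draw sampler has deficit at least $\frac15\log(1+(k-1)/m)$ for some marginal.*
3. *For every $m$, there is a structure with two outcomes per message on which every $m$-draw sampler has deficit at least $1/3$ for some marginal.*

Thus for small $\epsilon$, order $k/\epsilon$ draws are necessary and sufficient to guarantee deficit $\epsilon$ on all matroids of rank $k\ge2$. Graph games share with matroid games the optimality of RCAR strategies for symmetric losses (Van Ommen et al., 2016), but by part 3 they do not share this property.

Finally, we return to the strategy of Example 1. The *greedy sampler* keeps $X_1$, and keeps each later draw if some message contains it together with all outcomes kept so far. It stops when the kept outcomes form a message. On a partition matroid this is the strategy of Van Ommen (2017). On any other matroid it is suboptimal for some marginal, by Theorem 2. However, it is never far off.

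**Theorem 7** *On every matroid and for every marginal, the greedy sampler has deficit at most Euler's constant $\gamma=0.5772\ldots$*

For comparison, $V(p)$ can be as large as $\log k$. No constant bound holds for general structures. Take as messages a set $S$ of size $k\ge2$ and all pairs $\{x,z\}$ with $x\in S$, where $z$ is one further outcome. Let $p_z=1/2$ and let $p$ be uniform on $S$. Announcing $S$ whenever possible gives $H(X\mid Y)=\frac12\log k$. The greedy sampler announces $S$ with probability at most $1/4$, so its deficit is at least $\frac14\log k-\log2$.

## 6. Conclusion

Under logarithmic loss, a quizmaster can replace knowledge of the marginal by draws from it exactly when no marginal forces him to abandon a message. This happens exactly for the slack structures. The same class separates exponential from $1/m$ convergence on compact sets of marginals. For matroids, the number of draws needed for nearly optimal play is controlled by the rank alone.

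We have not bounded the expected number of draws used by the exact sampler of Theorem 2, and we do not claim that $\gamma$ is the best constant in Theorem 7.

## Appendix A. Proofs

**Proof** [Lemma 1] Applying the log-sum inequality to the messages containing each $x$ gives
$$-\sum_xp_x\log q_x-H(X\mid Y)=\sum_x\sum_{y\ni x}P(x,y)\log\frac{P(x,y)}{q_xP(y)}\ge\sum_xp_x\log\frac{a_x}{\alpha_x}.$$
Next use $u\log(u/v)\ge u-v+(\sqrt u-\sqrt v)^2$ with $u=q_xa_x$ and $v=q_x\alpha_x$. Since $q_x\ge p_x$ and $(\sqrt{a_x}-\sqrt{\alpha_x})^2\ge(a_x-\alpha_x)^2/4$, this proves the second inequality of (1) for all $\alpha\in A$. As $q\cdot\alpha\le1$, the displayed difference is nonnegative. It vanishes for an RCAR strategy built from $(q,a)$, which identifies $V(p)$.

Let $p,p'\ge\delta>0$ have RCAR pairs $(q,a)$ and $(q',a')$. Then $a,a'\ge\delta$, because $q,q'\le1$. Apply the second inequality to $p$ with $\alpha=a'$, and to $p'$ with $\alpha=a$. Adding the results gives
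$$\tfrac\delta2\|a-a'\|_2^2\le\sum_x(p_x-p'_x)\log\frac{a_x}{a'_x}\le\tfrac1\delta\|p-p'\|_2\|a-a'\|_2.$$
So $a$ is unique and locally Lipschitz, and the same follows for $q_x=p_x/a_x$. ■

**Proof** [Theorem 2] We may assume $|\mathcal Y|\ge2$.

($1\Rightarrow2$) Let $a=a(p)$. For each message $y$, the vector $(a-p_{\min}\mathbf 1_y)/(1-p_{\min})$ is nonnegative and lies in the affine hull of $A$, hence in $A$. So $a$ is a mixture of messages in which $y$ has weight at least $p_{\min}$. Averaging these mixtures over $y$ gives one in which all weights are positive.

($2\Rightarrow3$) Every message used by an RCAR strategy has $q(y)=1$.

($3\Rightarrow1$) Statement 3 provides a positive vector $q^1$ with $q^1(y)=1$ for all $y$. Suppose some $b\ge0$ lies in the affine hull of $A$ but not in $A$. Relative interior points of $A$ are positive, so the segment from such a point to $b$ leaves $A$ at a positive point $a$ of the relative boundary.

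Take a vector $v$ such that $v\cdot\alpha$ is not constant on $A$ and is maximized at $\alpha=a$. After subtracting a multiple of $q^1$, we have $v\cdot a=0$ and $v(y)\le0$ for all $y$, with strict inequality for some $y$. For small $\eta>0$, the vector $q=q^1+\eta v$ is positive, and $(q,a)$ is the RCAR pair of the marginal $q\circ a$. It has $q(y)<1$ for some $y$, contradicting statement 3.

($4\Rightarrow2$) We first show that in any message structure,
$$\text{each message }y\text{ is used by all RCAR strategies for some marginal.}\tag{2}$$
Let $j=|y|$, and choose a marginal equal to $(1-\eta)/j$ on $y$, where $0<\eta<1/j$. Every other message meets $y$ in at most $j-1$ outcomes. So an RCAR strategy that avoids $y$ has $q(y)a(y)\le j-1$. But the Cauchy–Schwarz inequality gives
$$q(y)a(y)\ge\Bigl(\sum_{x\in y}\sqrt{p_x}\Bigr)^2=(1-\eta)j>j-1.$$
This proves (2). A sampler as in statement 4 therefore announces $y$ with positive probability after some finite sequence of draws. That sequence has positive probability under every marginal, so the induced strategy always uses $y$. (Niazadeh et al. (2021) argue in the same way for their necessary condition.)

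($1\Rightarrow4$) By the first step, $a(p)$ lies in the relative interior of $A$. It maximizes $\sum_xp_x\log a_x$, whose Hessian is negative definite, so it is analytic in $p$ by the implicit function theorem. Among the distributions $r$ with $\sum_yr_y\mathbf 1_y=a(p)$, let $r(p)$ maximize $\sum_y\log r_y$. This is analytic for the same reason.

The optimality condition for $r(p)$ says that $\sum_yr'_y/r_y(p)=|\mathcal Y|$ for every feasible $r'$. Taking for $r'$ the mixtures from the first step gives $r_y(p)\ge p_{\min}/|\mathcal Y|$. Hence for each $x$, the map
$$f^x(p)=\bigl(r_y(p)/a_x(p)\bigr)_{y\ni x}\tag{3}$$
satisfies the hypotheses of Lemma 3. On seeing $X_1=x$, the sampler uses $X_2,X_3,\dots$ to draw $Y$ from $f^x(p)$. Then $P(x,y)=q_xr_y$ for $x\in y$, as required. ■

**Proof** [Lemma 3] All norms are $\ell_1$-norms.

(1) We use only continuity and the lower bound. For $0<\delta<1/(2n)$, let $K_\delta=\{p:p_{\min}\ge\delta\}$. A *round* takes $N$ fresh draws, with empirical distribution $\hat p$. If $\hat p\in K_\delta$, then with probability $1/2$ it stops and outputs a draw from $f(\hat p)$. Its output probabilities form the polynomial vector
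$$g(p)=\tfrac12\,\mathbf E\bigl[f(\hat p);\ \hat p\in K_\delta\bigr].$$

We claim that for large $N$, we have $g\le\frac34f$ on $\mathcal M$ and $\|g\|\ge\frac14$ on $K_{2\delta}$. Choose $0<\delta'\le\delta$ with $(\delta')^\delta\le1/4$. On $K_{\delta'}$ both claims follow from the law of large numbers, since $f$ is uniformly continuous and bounded away from zero near that set. If $p_{\min}<\delta'$ and $\delta N\ge1$, then counting draws of the least likely outcome gives
$$\Pr(\hat p\in K_\delta)\le2^Np_{\min}^{\delta N}\le2^{-N}p_{\min}/\delta'.$$
For large $N$ this is at most $c_0p_{\min}$, which proves the claim.

The remainder $f'=(f-g)/(1-\|g\|)$ is a continuous distribution with $f'\ge f/4$. So if the round does not stop, we can repeat the construction with $f'$ and $\delta/2$, and so on. For fixed $p$, all sufficiently late rounds stop with probability at least $1/4$, so the procedure halts almost surely. After any number of rounds, $f(p)$ equals the output probabilities so far, plus the probability of not having stopped times the current remainder. The output law is therefore $f(p)$.

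(2) Take a compact $K'\subset\mathcal M$ that contains a neighbourhood of $K$. By analyticity and compactness there are $B$ and $0<R<1$ such that, for $u\in K'$ and all $v$ with coordinate sum zero and $\|v\|<R$,
$$f(u+v)=\sum_{j\ge0}L_j^u[v,\dots,v],$$
where $L^u_j$ is symmetric and $j$-linear, with norm at most $BR^{-j}$. Fix a small $\eta>0$, then an integer $b\ge n/\eta^2$, then a small $\theta$ with $0<\theta\le\eta/b$. Put $J=\lfloor\theta N\rfloor$.

Let $u$ be the empirical distribution of the first $N$ draws. Let $e_1,\dots,e_N$ be the unit vectors of the other $N$ draws, with average $\hat p$. If $u\in K'$, let $U_j$ be the average of $L^u_j[e_{i_1}-u,\dots,e_{i_j}-u]$ over all tuples of distinct indices, and put $\hat f=\sum_{j\le J}U_j$. The entries of $\hat f$ sum to one. Output a draw from $\hat f$ if it is defined and nonnegative, and a fixed element otherwise.

Let $p\in K$. By Hoeffding's inequality, each of the events $\|u-p\|\le\eta$ and $\|\hat p-p\|\le\eta$ fails with probability at most $2^ne^{-N\eta^2/2}$. Condition on a value of $u$ for which the first holds. For small $\eta$ we have $u\in K'$, and $\mathbf E\hat f$ is the Taylor polynomial of degree $J$ at $u$, evaluated at $p$. It is within $B2^{-J}$ of $f(p)$.

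Suppose the second event holds too, and fix the draws. Choose $j\le J$ disjoint blocks of $b$ indices at random, and let $\bar e_1,\dots,\bar e_j$ be the averages over these blocks. Then $U_j$ is the expectation of $L^u_j[\bar e_1-u,\dots,\bar e_j-u]$. Given the earlier blocks, the average over the unused indices is within $2\eta$ of $\hat p$, because at most $\eta N$ indices have been used. The next block deviates from that average by at most $\sqrt{n/b}\le\eta$ in expectation. So each $\|\bar e_i-u\|$ has conditional expectation at most $5\eta$, and
$$\|U_j\|\le B(5\eta/R)^j.$$
As $U_0=f(u)$ is bounded away from zero on $K'$, it follows that $\hat f\ge0$ when $\eta$ is small.

In all cases $\|\hat f\|\le2B(2/R)^J$. The output law thus differs from $f(p)$ by at most
$$B2^{-J}+\bigl(3+2B(2/R)^J\bigr)\,2^ne^{-N\eta^2/2},$$
which is exponentially small in $N$ when $\theta$ is small. ■

**Proof** [Theorem 4] (1) Given $\hat p$, the outcome $X_1$ has law $\hat p$, by exchangeability. Hence
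$$H(X\mid Y)\ge H(X\mid Y,\hat p)=\mathbf E\,V(\hat p).\tag{4}$$
By Lemma 1, $V(p)-H(p)=\max_{\alpha\in A}\sum_xp_x\log\alpha_x$, which is convex in $p$. So the deficit is at most $H(p)-\mathbf EH(\hat p)$. As in Paninski (2003), Jensen's inequality gives
$$H(p)-\mathbf EH(\hat p)=\mathbf E\sum_x\hat p_x\log\frac{\hat p_x}{p_x}\le\log\mathbf E\sum_x\frac{\hat p_x^2}{p_x}=\log\Bigl(1+\frac{n-1}m\Bigr).\tag{5}$$

(2) Apply the second part of Lemma 3 to the maps (3), with $N=\lfloor(m-1)/2\rfloor$. The target probabilities $P(x,y)$ with $x\in y$ are bounded away from zero on $K$, so $H(X\mid Y)$ is Lipschitz near them. Small values of $m$ are absorbed into $C$.

(3) Let $\mathcal T(p)$ be the set of messages on which $q(p)$ sums to one. By Theorem 2 and (2), this set is not constant on $\mathcal M$. By continuity of $q$, we have $\mathcal T(p')\subseteq\mathcal T(p)$ for all $p'$ near $p$. Since $\mathcal M$ is connected, there are marginals $p^0,p^1$ with $\mathcal T(p^0)\subsetneq\mathcal T(p^1)$.

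Put $q^i=q(p^i)$ and $a^0=a(p^0)$, and pick $y\in\mathcal T(p^1)\setminus\mathcal T(p^0)$. Then $q^0\cdot a^0=q^1\cdot a^0=q^1(y)=1$, while $\kappa=1-q^0(y)>0$. With $\epsilon=m^{-1/2}<1$, define the marginals
$$p^*=q^1\circ a^0,\qquad p^-=\bigl((1-\epsilon)q^1+\epsilon q^0\bigr)\circ a^0,\qquad p^+=q^1\circ\bigl((1-\epsilon)a^0+\epsilon\mathbf 1_y\bigr).$$
In each case the two factors form the RCAR pair. Define a further marginal by
$$\tilde p_x=\frac{(p^+_x)^2}{Zp_x^-},\qquad Z=1+\sum_x\frac{(p^+_x-p^-_x)^2}{p^-_x}=1+O(\epsilon^2).$$
The marginals $p^-$, $p^+$ and $\tilde p$ are within $O(\epsilon)$ of $p^*$, so they lie in $U$ for large $m$. Below, $C$ denotes constants that depend only on $\mathcal Y$, $p^0$, $p^1$ and $y$.

Fix an $m$-draw sampler with inclusion vector $\alpha(p)$, and let
$$\ell(p)=1-q^0\cdot\alpha(p)=\mathbf E_p[1-q^0(Y)].$$
This has the form $\sum_{\omega\in\mathcal X^m}g(\omega)\prod_ip_{\omega_i}$ with $g\ge0$. The Cauchy–Schwarz inequality therefore gives
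$$\ell(p^+)^2\le Z^m\,\ell(p^-)\,\ell(\tilde p)\le C\,\ell(p^-)\,\ell(\tilde p).\tag{6}$$

Suppose the deficit is at most $\eta^2\epsilon^2$ at each of these three marginals, where $0<\eta\le1$. At $p^-$, the term $1-q\cdot\alpha$ in (1) is at least $\epsilon\ell(p^-)$, so $\ell(p^-)\le\eta^2\epsilon$. At $p^+$ and $\tilde p$, the quadratic term in (1) gives $\|\alpha(p)-a(p)\|\le C\eta\epsilon$. Since $1-q^0\cdot a(p^+)=\kappa\epsilon$, we get $\ell(p^+)\ge(\kappa-C\eta)\epsilon$. Since $a(\tilde p)=a^0+O(\epsilon)$ by Lemma 1, we get $\ell(\tilde p)\le C\epsilon$. These three bounds contradict (6) when $\eta$ is a sufficiently small constant. We take $c=\eta^2$. ■

**Proof** [Lemma 5] Write $a=\sum_yr_y\mathbf 1_y$. For every $S$,
$$\sum_xa_x\min(q_x,t)\le t\,a(S)+p(\mathcal X\setminus S)\le t\operatorname{rk}(S)+p(\mathcal X\setminus S).$$
For $S=\{x:q_x>t\}$ the first step is an equality. So is the second: a basis with $r_y>0$ has maximum $q$-weight, and hence meets this $S$ in $\operatorname{rk}(S)$ elements. This proves the identity.

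For the inequality, first let $t=j/m$ with $j$ a positive integer. Replace each outcome by $m+1$ parallel copies, and let $\mathcal N$ be the union of $j$ copies of the resulting matroid. Represent the draws by distinct elements of $\mathcal N$, and write $g(X_1,\dots,X_m)$ for their rank. By the rank formula of the matroid union theorem, this rank is
$$\min_{S\subseteq\mathcal X}\bigl\{j\operatorname{rk}(S)+|\{i:X_i\notin S\}|\bigr\}=mF_t(\hat p).$$

Let $G(w)$ be the expectation of $g$ for draws from $w$. We show that $G$ is concave. For $m=1$ it is linear. For $m\ge2$, its second derivative in a direction $v$ with $v(\mathcal X)=0$ is
$$m(m-1)\,\mathbf E\sum_{x,x'}v_xv_{x'}\,g(x,x',X_3,\dots,X_m).$$
Contract the elements that represent $X_3,\dots,X_m$. At least three interchangeable copies of each outcome remain. Let $u_x\in\{0,1\}$ be the rank of such a copy of $x$. Write $x\approx x'$ if two distinct remaining elements, a copy of $x$ and a copy of $x'$, are parallel non-loops. Then
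$$g(x,x',X_3,\dots,X_m)=\text{const}+u_x+u_{x'}-\mathbf 1[x\approx x'].$$
The relation $\approx$ is symmetric, and by taking three distinct copies we see that it is transitive. It is therefore an equivalence relation on a subset of $\mathcal X$. The sum over $x,x'$ equals $-\sum_Cv(C)^2\le0$, where $C$ ranges over the equivalence classes. So $G$ is concave.

For $r_y>0$, let $q^y=q\circ\mathbf 1_y$. These are distributions, and $p=\sum_yr_yq^y$. A distribution $w$ supported on a basis $y$ has the RCAR pair $(w,\mathbf 1_y)$, so $F_t(w)=\sum_{x\in y}\min(w_x,t)$. Concavity now gives
$$\mathbf EF_t(\hat p)=\frac{G(p)}m\ge\sum_yr_y\frac{G(q^y)}m=\sum_yr_y\sum_{x\in y}\mathbf E\min(N_x/m,t),$$
which is the claim for $t=j/m$. Both sides vanish at $t=0$. The left side is concave in $t$, and the right side is affine between consecutive multiples of $1/m$, so the inequality holds for all $t\ge0$. ■

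**Proof** [Theorem 6] (1) For $s\in[0,1]$ we have $-s\log s=\int_0^1(\min(s,t)-st)\,dt/t$. With Lemma 1 and the identity in Lemma 5, this shows that every distribution $w$ satisfies
$$V(w)=\int_0^1\bigl(F_t(w)-t\bigr)\frac{dt}t.$$
Keep the notation $r_y$ and $q^y$ of the previous proof, and let $\hat q^y$ be the empirical distribution of $m$ draws from $q^y$. Integrating the inequality of Lemma 5, and then applying (5) on $k$ outcomes, gives
$$\mathbf EV(\hat p)\ge\sum_yr_y\,\mathbf EH(\hat q^y)\ge\sum_yr_yH(q^y)-\log\Bigl(1+\frac{k-1}m\Bigr).$$
The last sum is $V(p)$, so (4) completes the argument.

(2) The deficit of an $m$-draw sampler is continuous on the closed simplex, because $V$ is the maximum of a jointly continuous function over the compact set of conditional laws $P(y\mid x)$. It is thus enough to exceed the stated bound at a distribution with zeros.

Take the partition matroid with $k$ classes of size $N$. Choose one element $s_i$ from each class, uniformly and independently, and give it mass $\pi_i$, where $\sum_i\pi_i=1$. The resulting distribution $p$ has the RCAR pair $(p,\mathbf 1_{\{s_1,\dots,s_k\}})$. If class $i$ does not occur among the draws, then $s_i$ is still uniform in that class, and it lies in $Y$ with probability $1/N$. By (1) and Jensen's inequality, the deficit averaged over $s_1,\dots,s_k$ is at least
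$$-\sum_i\pi_i\log\bigl(1-(1-1/N)(1-\pi_i)^m\bigr).$$
All terms are nonnegative. Let $\Lambda$ be the limit of this expression as $N\to\infty$.

If $m\ge k$, take $\pi_i=1/m$ for $i<k$. Since $(1-1/m)^m\ge1/4$, we get $\Lambda\ge(k-1)/(4m)$. If $m<k$, take $\pi_i=1/k$ for all $i$. Then $1-(1-1/k)^m\le\min(3/4,m/k)$, so
$$\Lambda\ge\max\bigl(\log\tfrac43,\log\tfrac km\bigr)\ge\tfrac14\log\bigl(1+\tfrac km\bigr).$$
In both cases $\Lambda\ge\frac14\log(1+(k-1)/m)$, and a large $N$ gives the claim.

(3) Take as messages the edges of $N$ disjoint stars, with centres $c_i$ and $N$ leaves each. Choose a leaf $s_i$ of each star uniformly and independently, and let $p$ be uniform on the $2N$ outcomes $c_i,s_i$. An RCAR pair has $q=1/2$ and $a=1/N$ on these outcomes, and zero elsewhere.

Every sampler has $\alpha_{c_i}=1/N$. The event $s_i\in Y$ requires either $X=s_i$, or $X=c_i$ with $s_i$ drawn later or guessed. So the average of $\alpha_{s_i}$ is at most $\frac1{2N}\bigl(1+\frac m{2N}+\frac1N\bigr)$. By (1) and Jensen's inequality, the average deficit is at least $\frac12\log2-o(1)$ as $N\to\infty$, uniformly over samplers. This exceeds $1/3$ for large $N$, and we pass to a positive marginal as before. ■

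**Proof** [Theorem 7] Let draws arrive at the times of a Poisson process of rate one. The first arrival times $T_x$ are independent exponential variables with rates $p_x$, and the greedy sampler returns the basis $B(T)$ of minimum $T$-weight. Ties have probability zero and will be ignored. Let $\theta_x$ be the first time $s$ at which $x$ lies in the closure of $\{z\ne x:T_z\le s\}$, or $\infty$ if there is none. It does not depend on $T_x$, and $x\in B(T)$ if and only if $T_x<\theta_x$.

For a basis $y$ and $x\in y$, put
$$\tau_x=\min\{T_z : z\notin y,\ (y\setminus\{x\})\cup\{z\}\in\mathcal Y\},$$
with $\min\emptyset=\infty$. This depends only on $y$ and the times outside $y$. By the exchange criterion for minimum bases, $B(T)=y$ if and only if $T_x<\tau_x$ for all $x\in y$.

On this event $\tau_x=\theta_x$. To see this, vary $T_x$ with the other times fixed. If $T_x<\tau_x$, the minimum basis is $y$ and contains $x$. Conversely, if the minimum basis contains $x$, then it is unchanged by lowering $T_x$ to zero. So it is $y$, and $T_x<\tau_x$.

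By memorylessness, $(X,Y)$ can be generated as follows: draw $X\sim p$ independently of $T$, reset $T_X$ to zero, and let $Y$ be the resulting minimum basis. We also reveal $Z=(T_z)_{z\notin Y}$ to the contestant. Let $\mu$ be the law that $(Y,Z)$ would have without the reset. Its density at $(y,Z)$ is
$$\prod_{x\in y}(1-e^{-p_x\tau_x})\prod_{z\notin y}p_ze^{-p_zT_z}.$$
With the reset, the joint density of $X=x$ and $(y,Z)$ is obtained by replacing the factor for $x$ by $p_x$. Put $h_x=p_x/(1-e^{-p_x\tau_x})$ and $W=\sum_{x\in Y}h_x$. Then $P(x\mid Y,Z)=h_x/W$, and $W$ is the density of the law of $(Y,Z)$ with respect to $\mu$. In particular $\mathbf E\log W$ is a Kullback–Leibler divergence, and so is nonnegative. Therefore
$$H(X\mid Y)\ge H(X\mid Y,Z)=\mathbf E\log\frac W{h_X}\ge\sum_xp_x\,\mathbf E\log\frac{1-e^{-p_x\theta_x}}{p_x}.$$

In the process without the reset, let $\sigma_x=\min(T_x,\theta_x)$. This is the time at which $x$ enters the closure of the draws. Its logarithm is integrable, since $\min_zT_z\le\sigma_x\le T_x$. The last fraction above equals $\mathbf E[\sigma_x\mid\theta_x]$, so Jensen's inequality gives
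$$H(X\mid Y)\ge\sum_xp_x\,\mathbf E\log\sigma_x.\tag{7}$$

Let $\rho(s)$ be the expected rank of the draws that have arrived by time $s$. The rank grows by one exactly when a draw falls outside the current closure, so $\rho'(s)=\sum_xp_x\Pr(\sigma_x>s)$. Let $(q,a)$ be the RCAR pair of $p$. Lemma 5 with $t=1/m$ says that $m$ draws have expected rank at least $\sum_xa_x(1-(1-q_x)^m)$. Averaging over a Poisson number of draws yields
$$\sum_xp_x\,\mathbf E\min(\sigma_x,s)=\rho(s)\ge\sum_xa_x(1-e^{-q_xs})=\sum_xp_x\,\mathbf E\min(\xi/q_x,s),$$
where $\xi$ is exponential with mean one.

Finally, $\log u=\int_0^\infty(\min(u,s)-\min(1,s))\,s^{-2}\,ds$ for $u>0$. For each $u$ the integrand has constant sign, so Fubini's theorem applies. Since $\mathbf E\log\xi=-\gamma$, we obtain
$$\sum_xp_x\,\mathbf E\log\sigma_x\ge\sum_xp_x\,\mathbf E\log(\xi/q_x)=V(p)-\gamma.$$
Together with (7), this proves the theorem. ■
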